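# Uniform Parameter Error Bounds for Switched Systems with Arbitrary Hidden Switching and Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the submodels of a switched system can be recovered from a single trajectory when the switching is unobserved and arbitrary and the noise distribution is unknown. No stationarity, mixing or noise moment is assumed. We introduce an empirical criterion that measures the dependence between the residuals of a model and the regressors. This criterion bounds the error on the submodels, uniformly over a quantized model class and over all estimates of the mode sequence. For switched ARX systems with $d$ regressors and at most polynomial growth, $n$ samples yield the exact number of modes and a parameter error of order $\sqrt{d\ln n/n}$. Up to the logarithm, this is the rate of linear regression with observed modes. Under further conditions on the regressors, it is attained in polynomial time for every fixed number of modes.

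**Keywords:** Hybrid system identification, statistical learning theory, dependent data

## 1. Introduction

Hybrid system identification (Lauer and Bloch, 2019) seeks the submodels of a system that switches between several modes, without being told which mode is active. In the standard formulation the switching is arbitrary: it may depend on the state, on a supervisor or on an adversary. This paper asks whether the submodels can then be recovered from one noisy trajectory, and how many samples this takes.

The existing uniform bounds do not settle this, because they control the risk of the switching loss $\min_j(y-f_j(x))^2$, which the true system need not minimize. Take $y=\pm wx+\eta$ with $w>0$ and independent standard Gaussian $x$ and $\eta$. For $a>0$, the model with slopes $\pm a$ has risk $\mathbb E(|y|-a|x|)^2$, and this is smallest at $a=\mathbb E|xy|>w$. We therefore change the criterion, while keeping the guarantees independent of the identification algorithm.

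### 1.1 Related Work

Statistical guarantees for switched models follow three main lines.

- **Uniform risk bounds under mixing:** Massucci et al. (2022) bound the switching risk with Rademacher complexities. Metakalard et al. (2026), our starting point, replace these by the number of bits of the model and obtain fast rates. Both works need stationary, bounded, $\beta$-mixing data, and neither bounds the parameter error.

- **Parameter recovery with observed or structured switching:** Mixing can be avoided for a single linear system (Simchowitz et al., 2018). Finite-sample results for switched systems are available when the modes are observed (Shi et al., 2022; Wang and Tyagi, 2026). Block et al. (2023) handle hidden modes selected by an affine classifier of the regressor. Mixed linear regression deals with labels independent of the regressors, for instance with two components (Chen et al., 2014) or a Gaussian design (arXiv:2612.50967).

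- **Arbitrary hidden switching:** Vidal et al. (2003) solve the noiseless problem by multiplying the equations of all modes. Hojjatinia et al. (2020) make this method consistent for bounded trajectories under measurement noise with known moments. Bako (2020) gives parameter error bounds that scale with the noise magnitude.

For unknown noise laws, Hunter and Young (2012) prove identifiability of mixtures of regressions with constant weights. Kitamura and Laage (2018) also cover two components with unrestricted regressor-dependent weights, at the level of identifiability. We know of no finite-sample recovery guarantee for arbitrary hidden switching with an unknown noise law.

Several ingredients below have earlier origins. Residual independence is a classical validation test (Ljung, 1999) and an estimation principle (Manski, 1983). Products that vanish on every mode come from Vidal et al. (2003). Cancelling a common convolution factor between two sets of observations appears in blind channel identification (Xu et al., 1995) and in the ratios of transforms of Kitamura and Laage (2018).

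### 1.2 Contributions

We obtain bounds on the submodels themselves, with the following properties.

- **Arbitrary switching.** The mode may depend in any way on the past and on the current regressor.
- **Unknown noise.** The noise is i.i.d., and only an upper bound on its scale is used. It may be skewed or have no mean.
- **Uniformity.** The bounds apply to the output of any algorithm over any quantized class, linear or not. Choosing the mode sequence after seeing the data adds no complexity term.
- **Optimal rate without stability.** For linear submodels, the dependence on $n$ and $d$ is optimal up to a logarithm. The size of the trajectory enters only through its logarithm (Theorem 7).
- **Polynomial time.** For a fixed number of modes and sufficiently regular regressors, an efficient algorithm attains the same rate (Theorem 8).

### 1.3 Paper Organization

Section 2 sets up the framework and Section 3 defines the criterion. Slow and fast rate bounds follow in Sections 4 and 5. Section 6 applies them to switched linear systems, and Section 7 concludes. The longer proofs are in the appendices.

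## 2. Learning Framework

We observe $(x_t,y_t)\in\mathcal X\times\mathbb R$, $t=1,\dots,n$, generated by
$$y_t=f^\star_{s_t}(x_t)+\eta_t,\qquad s_t\in\{1,\dots,C^\star\}.$$
The modes $s_t$ are hidden, and an upper bound $C\ge C^\star$ is known. We set $K=2C^2$ and assume $n\ge K$. A mode is *$\alpha$-active* if it occurs at least $\alpha n$ times.

**Hypothesis 1.** For some filtration $(\mathcal G_t)$, the variables $x_t$ and $s_t$ are $\mathcal G_{t-1}$-measurable, while $\eta_t$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. The $\eta_t$ have a common unknown characteristic function $\phi$, and $|\phi(\omega)|\ge1/2$ for $|\omega|\le Kh$, where $h>0$ is known.

Every distribution meets the last condition for small $h$. If the standard deviation is at most $\sigma$, one can take $h=1/(K\sigma)$. A zero conditional mean cannot replace independence: two modes $\pm wx$ selected by a fair coin would then be indistinguishable from the single mode $0$.

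**Hypothesis 2.** Submodels are selected from a class $\mathcal F$ with $p$ parameters stored on $B$ bits each, so that $|\mathcal F|\le2^{Bp}$. Errors are measured by a pseudometric $\operatorname{dist}\le1$ on $\mathcal F$.

A *model* is a tuple $g=(g_j)$ of at most $C$ elements of $\mathcal F$. For $\Delta\in(0,1]$, it is *$\Delta$-separated* if its submodels are at pairwise distance at least $\Delta$. The $f_j^\star$ need not belong to $\mathcal F$. We compare $g$ with any $f\in\mathcal F^{C^\star}$, at the price of the quantization error
$$\rho_n(f)=\frac{Kh}{n}\sum_{t=1}^n|f_{s_t}(x_t)-f^\star_{s_t}(x_t)|.$$

Throughout, we write
$$\mathsf e(z)=\exp(\mathrm ihz),\qquad |z|_h=|\sin(hz/2)|.$$
For $\beta,\gamma\in(0,1]$, the trajectory is *$(\beta,\gamma)$-exciting* if, for all $\varphi,\varphi'\in\mathcal F$ and $c\in\mathbb R$,
$$\#\big\{t:\ |\varphi(x_t)-\varphi'(x_t)-c|_h<\gamma\operatorname{dist}(\varphi,\varphi')\big\}\le\beta n. \tag{1}$$
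In words, the difference of two distant submodels is rarely close to any given constant, modulo $2\pi/h$. This condition involves only the observed regressors. Section 6 shows that it holds with high probability for ARX systems under every switching rule. Because of the constant $c$, submodels are compared up to their offsets. For affine submodels, $\operatorname{dist}$ compares slopes.

## 3. An Empirical Criterion for Quantized Switched Models

Let $\mathcal Q$ be the set of functions $a_1\varphi_1+\dots+a_{2C}\varphi_{2C}$ with $\varphi_r\in\mathcal F$ and integers $|a_r|\le2n$. For a model $g$, consider mode weights $\mu_{tj}\ge0$ with $\sum_j\mu_{tj}=1$, and complex numbers $\psi_1,\dots,\psi_K$ of modulus at most one. Define
$$D(g,\mu,\psi)=\max_{q\in\mathcal Q,\ 1\le k\le K}\Big|\frac1n\sum_{t=1}^n\mathsf e(q(x_t))\Big(\mathsf e(ky_t)-\psi_k\sum_j\mu_{tj}\,\mathsf e(kg_j(x_t))\Big)\Big| \tag{2}$$
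and
$$\hat D_n(g)=\min_{\mu,\psi}D(g,\mu,\psi).$$

To interpret this, let $\mu$ encode an estimated mode sequence $(\hat s_t)$, with residuals $r_t=y_t-g_{\hat s_t}(x_t)$, and let $\psi_k$ be the average of $\mathsf e(kr_t)$. Each average in (2) is then an empirical covariance between a function of $r_t$ and a function of $(x_t,\hat s_t)$. Any $(\mu,\psi)$ found by a heuristic gives an upper bound on $\hat D_n(g)$.

The true system has a small criterion. Let $\mu^\star_{tj}=\mathbf 1\{s_t=j\}$, $\psi^\star_k=\phi(kh)$ and
$$\epsilon_n=2\sqrt{\frac{2C\,(Bp\ln2+\ln(5n))+\ln(8C^2/\delta)}{n}}.$$

**Theorem 1.** *Under Hypotheses 1 and 2, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\forall f\in\mathcal F^{C^\star},\qquad D(f,\mu^\star,\psi^\star)\le\epsilon_n+\rho_n(f). \tag{3}$$

*Proof.* Fix $q$ and $k$, and let $m_t=f^\star_{s_t}(x_t)$. The variables
$$\mathsf e(q(x_t)+km_t)\,\big(\mathsf e(k\eta_t)-\phi(kh)\big)$$
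are martingale differences. Given $\mathcal G_{t-1}$, their real and imaginary parts lie in intervals of length 2. By the Azuma–Hoeffding inequality, their average exceeds $\epsilon_n$ in modulus with probability at most $4\exp(-n\epsilon_n^2/4)$.

There are at most $K(5n\,2^{Bp})^{2C}$ pairs $(q,k)$, so the total failure probability is at most $\delta$. Finally, replacing $\mathsf e(km_t)$ by $\mathsf e(kf_{s_t}(x_t))$ changes the average in (2) by at most $\rho_n(f)$. ∎

## 4. Error Bounds for the Submodels

The main task is the converse: a model with a small criterion must be close to the true one. The difficulty is that a wrong model can adjust both its noise law and its $n$ mode labels to imitate the data.

We remove both freedoms by an exchange argument. If $f$ and $g$ both explain the data, their predictions have the same distribution up to a convolution that does not depend on the regressor. For two independently drawn times $t$ and $t'$, this convolution cancels. The sums
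$$f_{s_t}(x_t)+g_{\hat s_{t'}}(x_{t'})\qquad\text{and}\qquad g_{\hat s_t}(x_t)+f_{s_{t'}}(x_{t'})$$
therefore have nearly the same trigonometric moments, jointly with $(x_t,x_{t'})$.

Whatever the labels, the second sum is one of the at most $C^2$ numbers $g_j(x_t)+f_l(x_{t'})$. If a true mode is missing from $g$, excitation often keeps the first sum away from all of them. A nonnegative trigonometric polynomial detects the difference.

All bounds below are expressed through
$$\mathcal E(f,g)=\hat D_n(g)+\epsilon_n+\rho_n(f).$$
The following result is proved in Appendix B.

**Theorem 2 (Slow-rate bound).** *On the event (3), suppose that the trajectory is $(\alpha/(2C^2),\gamma)$-exciting. Then, for every model $g$, every $f\in\mathcal F^{C^\star}$ and every $\alpha$-active mode $i$,*
$$\min_j\operatorname{dist}(f_i,g_j)\le\frac1\gamma\left(\frac{8\,\mathcal E(f,g)}{\alpha}\right)^{1/(2C^2)}.$$

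**Remark 1.** Concentration is used only for the true mode sequence, and the rest of the argument is deterministic. This is why the $C^n$ candidate sequences cost nothing. If the true submodels belong to $\mathcal F$, then $\rho_n(f^\star)=0$ and the bound is fully empirical. It then requires no restriction on the growth of the trajectory.

## 5. Fast Rate Bounds

For separated modes, the error is linear in the criterion. The proof, in Appendix C, isolates one pair of nearby values of the two sums and amplifies their gap with a telescoping identity. The amplification uses high frequencies only in the regressors, where the noise does not attenuate them.

**Theorem 3 (Fast-rate bound).** *On the event (3), suppose that the trajectory is $(\alpha/(4C^3),\gamma)$-exciting. Then, for every $\Delta$-separated model $g$, every $\Delta$-separated $f\in\mathcal F^{C^\star}$ and every $\alpha$-active mode $i$,*
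$$\min_j\operatorname{dist}(f_i,g_j)\le\frac{32C}{\alpha\gamma}\left(\frac2{\gamma\Delta}\right)^{4C^2-4}\mathcal E(f,g).$$

When all modes are active, separation of $g$ need not be imposed.

**Corollary 4.** *On the event (3), suppose that the trajectory is $(\alpha/(4C^3),\gamma)$-exciting, all modes are $\alpha$-active, and $f$ is $\Delta$-separated. Let $g$ have at most $C^\star$ submodels, with $\mathcal E(f,g)\le\frac\alpha8(\gamma\Delta/4)^{2C^2}$. Then $g$ has exactly $C^\star$ submodels and, after relabeling,*
$$\max_j\operatorname{dist}(f_j,g_j)\le\frac{32C}{\alpha\gamma}\left(\frac4{\gamma\Delta}\right)^{4C^2-4}\mathcal E(f,g).$$

*Proof.* By Theorem 2, each $f_i$ is within $\Delta/4$ of some $g_j$. Distinct $f_i$ need distinct $g_j$, so this matching is a bijection and $g$ is $\Delta/2$-separated. Apply Theorem 3 with $\Delta/2$. ∎

Exponents that depend on $C$ are unavoidable. Appendix D shows this by adapting the moment-matching argument for location mixtures (Heinrich and Kahn, 2018).

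**Proposition 5.** *For each $C$ there is $c>0$ with the following property. For $\Delta=cn^{-1/(4C-2)}$, there are two scalar linear systems with $C$ modes, slopes at least $2\Delta$ apart, regressors uniform on $[-1,1]$ and standard Gaussian noise. Their modes are i.i.d. with probabilities at least $4^{1-C}$. On one of them, any given estimator returning at most $C$ slopes misses a true slope by at least $\Delta/2$ with probability at least $1/4$.*

## 6. Examples

We now take linear submodels $f_j^\star(x)=w_j^Tx$ with real parameters $w_j\in\mathbb R^d$. They satisfy $\|w_j\|\le\Lambda$ and $\|w_j-w_l\|\ge\Delta$ for $j\ne l$. We identify a submodel with its parameter and use $\operatorname{dist}(w,w')=\min(1,\|w-w'\|)$. Fix $\alpha>0$ and let $\beta=\alpha/(4C^3)$.

### 6.1 Switched linear system identification

Excitation will follow from a small-ball condition in the spirit of Simchowitz et al. (2018).

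**Hypothesis 3.** There are an integer $L\ge1$ and $\gamma\in(0,1]$ such that, for all $t>L$, $v\in\mathbb R^d$ and $c\in\mathbb R$,
$$\mathbb P\big\{|v^Tx_t-c|_h<2\gamma\min(1,\|v\|)\ \big|\ \mathcal G_{t-L}\big\}\le\beta/4.$$

**Proposition 6.** *Under Hypothesis 1, Hypothesis 3 holds for every $\beta>0$ in the following cases.*

*(a) Switched ARX systems: $x_t=[y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_b}]^T$, where the pairs $(u_t,\eta_t)$ have a common density, are $\mathcal G_t$-measurable and are independent of $\mathcal G_{t-1}$. Here $L=\max(n_a,n_b)+1$, and $\gamma$ depends only on $\beta$, $h$, the density, the orders and the $w_j$.*

*(b) Given $\mathcal G_{t-L}$, the regressor $x_t$ is Gaussian with identity covariance and arbitrary mean. Here $\gamma$ depends only on $\beta$ and $h$.*

Case (b), with $L=2$, covers each row of a state-space system $x_{t+1}=\Theta_{s_t}x_t+\xi_t$ driven by standard Gaussian noise.

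Let $\mathcal F_b=\{w\in2^{-b}\mathbb Z^d:\|w\|_\infty<2^b\}$, for which $p=d$ and $B=2b+1$. Choose the precision from the data by setting
$$R_n=\max(1,\max_t\|x_t\|),\qquad b_n=\lceil\log_2(ndR_n)\rceil,\qquad \ell_n=db_n+\ln(1/\delta).$$
Compute $\hat D_n$ and $\epsilon_n$ for $\mathcal F_{b_n}$, with $2^{-b_n-1}\delta$ in place of $\delta$. The estimator $\hat w$ is any model with the fewest submodels among those satisfying
$$\hat D_n(g)\le\epsilon_n+Kh/n. \tag{4}$$
It needs only $C$, $h$ and $\delta$ as inputs.

**Theorem 7.** *Under Hypotheses 1 and 3, there is a constant $A=A(C,h,\alpha,\Delta,\gamma)$ such that the following holds with probability at least $1-\delta$. If all modes are $\alpha$-active and $n\ge\Lambda+AL\ell_n$, then $\hat w$ has exactly $C^\star$ submodels and, after relabeling,*
$$\max_j\|\hat w_j-w_j\|\le A\sqrt{\frac{d\ln(ndR_n)+\ln(1/\delta)}{n}}.$$

Both results are proved in Appendix E. Polynomial growth of $R_n$, as caused by an integrator or by Cauchy noise in a stable system, preserves the rate $\sqrt{d\ln n/n}$. Consistency holds under any subexponential growth.

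The hypotheses include regression with i.i.d. Gaussian regressors, Gaussian noise and a known mode sequence, whose minimax error is of order $\sqrt{d/n}$. Hidden switching and an unknown noise law thus cost at most a logarithmic factor in the rate.

### 6.2 Identification in polynomial time

Minimizing the switching loss is NP-hard when the dimension varies (Lauer, 2016), and a direct search in (4) takes time exponential in $d$. The uniformity of Corollary 4 gives another route.

Estimating the submodels requires only $O(C)$ values of $\phi$. We try all guesses for these values on a grid, compute one model per guess, and select among the resulting models with the criterion. Wrong guesses need no analysis, since the bounds hold for every model.

Below, $\|P\|$ is the Euclidean norm of the coefficients of a polynomial $P$. Arithmetic operations, elementary functions and roots of degree-$C$ polynomials are counted at unit cost.

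**Theorem 8.** *Assume Hypotheses 1 and 3 with $C^\star=C$. There is a randomized algorithm with running time $(nd)^{O(C^2)}$ and the following guarantee. For $\varsigma\ge1$, there are constants $a=a(C)$ and $A=A(C,h,\alpha,\Delta,\gamma,\varsigma,\delta)$ such that, for any $\Gamma\ge\max(2,d,L,\Lambda)$ and $n\ge A\Gamma^a$, the following holds with probability at least $1-\delta$. If all modes are $\alpha$-active and*
$$R_n\le\Gamma,\qquad \frac1n\sum_tx_tx_t^T\preceq\varsigma I,\qquad \frac1n\sum_{t:\,s_t=j}P(x_t)^2\ge\frac{\|P\|^2}{\Gamma} \tag{5}$$
*for every mode $j$ and every homogeneous $P$ of degree $C$, then the output satisfies, after relabeling,*
$$\max_j\|\hat w_j-w_j\|\le A\sqrt{d\ln n/n}.$$
*In case (b) of Proposition 6, the last condition in (5) can be omitted.*

The algorithm and its analysis are given in Appendix F.

## 7. Conclusions

Switched systems can be identified at the parametric rate, up to a logarithm, from one trajectory with arbitrary hidden switching and an unknown noise law. The guarantee comes from a residual criterion that applies to the output of any algorithm.

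The constants are large and are not intended as practical confidence intervals. Their exponents are quadratic in $C$, whereas Proposition 5 only forces linear ones. Closing this gap remains open, as do extensions to mode-dependent noise laws, measurement noise and the offsets of affine submodels.

## Appendix A. Technical Lemmas

Fix data satisfying (3), a tuple $f\in\mathcal F^{C^\star}$, a model $g$, and $(\mu,\psi)$ attaining $\hat D_n(g)$. Write $\mathcal E=\mathcal E(f,g)$. Draw a pair $(t,J)$ with probability $\mu_{tJ}/n$, and an independent copy $(t',J')$. The symbols $\mathbf P$ and $\mathbf E$ refer to these draws only. Set
$$Z=f_{s_t}(x_t)+g_{J'}(x_{t'}),\qquad Z'=g_J(x_t)+f_{s_{t'}}(x_{t'}).$$

A *test function* of weight $\sum_r|c_r|$ is a finite sum
$$G(x,x',z)=\sum_rc_r\,\mathsf e\big(q_r(x)+q_r'(x')+k_rz\big).$$
Here the $k_r$ are integers with $|k_r|\le K$. The $q_r,q_r'$ are integer combinations of the submodels of $f$ and $g$, with coefficients bounded by $2n$. Weights multiply when products are expanded, and
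$$|z|_h^2=\tfrac12-\tfrac14\mathsf e(z)-\tfrac14\mathsf e(-z)$$
has weight one.

**Lemma 9 (Exchange lemma).** *Every test function $G$ of weight at most $W$ satisfies*
$$|\mathbf E\,G(x_t,x_{t'},Z)-\mathbf E\,G(x_t,x_{t'},Z')|\le4W\mathcal E.$$

*Proof.* It suffices to treat one term $\mathsf e(q(x)+q'(x')+kz)$. The case $k=0$ is trivial, and negative $k$ follows by conjugation. For $1\le k\le K$, put
$$T(q)=\mathbf E\,\mathsf e(q(x_t)+kf_{s_t}(x_t)),\qquad U(q)=\mathbf E\,\mathsf e(q(x_t)+kg_J(x_t)).$$
The number $\mathbf E\,\mathsf e(q(x_t)+ky_t)$ is within $\epsilon_n+\rho_n(f)$ of $\phi(kh)T(q)$ by (3). It is also within $\hat D_n(g)$ of $\psi_kU(q)$. Since $|\phi(kh)|\ge1/2$,
$$|T(q)-\lambda U(q)|\le2\mathcal E,\qquad\lambda=\psi_k/\phi(kh).$$
The same holds for $q'$, with the same $\lambda$. By independence of the two draws, the difference to be bounded equals
$$T(q)U(q')-U(q)T(q')=\big(T(q)-\lambda U(q)\big)U(q')-U(q)\big(T(q')-\lambda U(q')\big).$$
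As $|U|\le1$, its modulus is at most $4\mathcal E$. ∎

**Remark 2.** The proof uses only functions $q$ built from $f$ and $g$. Thus Theorems 2 and 3 and Corollary 4 remain true if $\mathcal Q$, in the definition of $\hat D_n(g)$, is built from any subset of $\mathcal F$ containing these submodels. That subset may depend on the data.

Conditioning on $t'$ in (1) shows that, for $\varphi,\varphi'\in\mathcal F$ and any function $c$,
$$\mathbf P\big\{|\varphi(x_t)-\varphi'(x_t)-c(x_{t'})|_h<\gamma\operatorname{dist}(\varphi,\varphi')\big\}\le\beta. \tag{A.1}$$
The same holds with $t$ and $t'$ exchanged.

**Lemma 10.** *Let $n\ge2L/\beta$, and let the events $\mathcal A_t\in\mathcal G_t$ satisfy $\mathbb P(\mathcal A_t\mid\mathcal G_{t-L})\le\beta/4$ for $t>L$. Then more than $\beta n$ of $\mathcal A_1,\dots,\mathcal A_n$ occur with probability at most $L\exp(-\beta^2n/(16L))$.*

*Proof.* The first $L$ times contribute at most $\beta n/2$, and the conditional probabilities sum to at most $\beta n/4$. Along each residue class modulo $L$, the centered indicators are martingale differences, with at most $2n/L$ terms. By the Azuma–Hoeffding inequality, their sum exceeds $\beta n/(4L)$ with probability at most $\exp(-\beta^2n/(16L))$. A union bound over the classes concludes. ∎

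## Appendix B. Proof of Theorem 2

Let $\varrho=\min_j\operatorname{dist}(f_i,g_j)$ and
$$G(x,x',z)=\prod_{j,l}|z-g_j(x)-f_l(x')|_h^2.$$
This is a nonnegative test function of weight one, with at most $C^2$ factors. It vanishes at $(x_t,x_{t'},Z')$, so Lemma 9 gives $\mathbf E\,G(x_t,x_{t'},Z)\le4\mathcal E$.

Condition on $(t',J')$. When $s_t=i$, each factor has the form $|f_i(x_t)-g_j(x_t)-c|_h^2$ with $c$ fixed. By (1), it is smaller than $(\gamma\varrho)^2$ for at most $\alpha n/(2C^2)$ values of $t$. Hence at least $\alpha n/2$ values of $t$ have $s_t=i$ and no such small factor. Since $\gamma\varrho\le1$,
$$\frac\alpha2(\gamma\varrho)^{2C^2}\le4\mathcal E,$$
which is the claim. ∎

## Appendix C. Proof of Theorem 3

Let $g_{i'}$ be a submodel of $g$ nearest to $f_i$, and let $\varrho=\operatorname{dist}(f_i,g_{i'})$. If $\gamma\varrho<2/n$, the claim follows from $\mathcal E\ge\epsilon_n\ge2/n$. Otherwise, $M=\lceil2/(\gamma\varrho)\rceil$ is at most $n$.

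Choose $j$ with $\mathbf P(J'=j)\ge1/C$, and let $f_{j'}$ be a submodel of $f$ nearest to $g_j$. Separation and the triangle inequality give
$$\operatorname{dist}(f_i,g_k)\ge\Delta/2\quad(k\ne i'),\qquad\operatorname{dist}(g_j,f_l)\ge\Delta/2\quad(l\ne j'). \tag{C.1}$$
The event $\mathcal A=\{s_t=i,\ J'=j\}$ has probability at least $\alpha/C$.

**The test function.** The possible values of $Z$ and $Z'$ are, respectively,
$$a_{kl}=f_k(x)+g_l(x'),\qquad b_{kl}=g_k(x)+f_l(x'),$$
evaluated at $(x,x')=(x_t,x_{t'})$. Put $v=a_{ij}-b_{i'j'}$ and
$$\Pi(z)=\prod_{(k,l)\ne(i,j)}|z-a_{kl}|_h^2\prod_{(k,l)\ne(i',j')}|z-b_{kl}|_h^2,\qquad S(v)=\frac1M\sum_{r=0}^{M-1}\sum_{m=0}^{r-1}\mathsf e(mv).$$
Define
$$G(x,x',z)=\Pi(z)\,\big(1-\mathsf e(z-b_{i'j'})\big)\,S(v).$$
The factor $S(v)$ does not involve $z$, so the frequencies in $z$ are at most $2C^2-1$. The coefficient of each submodel is at most $K+M\le2n$ in absolute value. The three factors have weights $1$, $2$ and $(M-1)/2$. Hence $G$ is a test function of weight $M-1\le2/(\gamma\varrho)$.

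By construction, $G$ vanishes at every $b_{kl}$ and at every $a_{kl}$ with $(k,l)\ne(i,j)$. Thus $G(x_t,x_{t'},Z')=0$ always, and $G(x_t,x_{t'},Z)=0$ outside $\mathcal A$. On $\mathcal A$, the inner sums telescope and
$$G(x_t,x_{t'},Z)=\Pi(a_{ij})\Big(1-\frac1M\sum_{r=0}^{M-1}\mathsf e(rv)\Big). \tag{C.2}$$
The real part of (C.2) is nonnegative. Lemma 9 gives
$$\mathbf E\operatorname{Re}G(x_t,x_{t'},Z)\le\frac{8\mathcal E}{\gamma\varrho}. \tag{C.3}$$

**A lower bound.** The arguments of the factors of $\Pi(a_{ij})$ are
$$(f_i-f_k)(x_t)+(g_j-g_l)(x_{t'}),\qquad(k,l)\ne(i,j),$$
$$(f_i-g_k)(x_t)+(g_j-f_l)(x_{t'}),\qquad(k,l)\ne(i',j').$$
By separation and (C.1), each contains a difference of two submodels at distance at least $\Delta/2$. By (A.1), each factor is therefore at least $(\gamma\Delta/2)^2$, except with probability $\beta=\alpha/(4C^3)$. Likewise,
$$v=(f_i-g_{i'})(x_t)+(g_j-f_{j'})(x_{t'})$$
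satisfies $|v|_h\ge\gamma\varrho$, except with probability $\beta$.

These exceptions have total probability at most $2C^2\beta=\alpha/(2C)$. On the remaining part of $\mathcal A$, which has probability at least $\alpha/(2C)$,
$$\Big|\frac1M\sum_{r=0}^{M-1}\mathsf e(rv)\Big|\le\frac1{M|v|_h}\le\frac12.$$
Since $\Pi$ has at most $2C^2-2$ factors, (C.2) yields
$$\mathbf E\operatorname{Re}G(x_t,x_{t'},Z)\ge\frac\alpha{4C}\left(\frac{\gamma\Delta}2\right)^{4C^2-4}.$$
Comparison with (C.3) proves the theorem. ∎

## Appendix D. Proof of Proposition 5

For $e\in\{0,1\}$, let system $e$ have the slopes $r\Delta$ with $0\le r\le2C-1$ and $r\equiv e\pmod2$. Slope $r\Delta$ is drawn with probability $4^{1-C}\binom{2C-1}{r}$. Modes, regressors and noise are all independent. Take $c\le1/(2C)$, and let $\varphi$ be the standard Gaussian density.

Given $x$, the two densities of $y$ differ by $4^{1-C}$ times a finite difference of $\varphi$, of order $2C-1$ and step $\Delta x$. Their difference is therefore at most
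$$\Delta^{2C-1}\max_{|\tau|\le1}|\varphi^{(2C-1)}(y-\tau)|$$
in absolute value, while each is at least $\min_{|\tau|\le1}\varphi(y-\tau)$. The $\chi^2$ divergence per sample is thus at most $A_C\Delta^{4C-2}$, for a finite constant $A_C$.

For small $c$, the Kullback–Leibler divergence between the two samples of size $n$ is at most $1/2$. By Pinsker's inequality, so is their total variation distance. A set of $C$ slopes cannot be closer than $\Delta/2$ to all $2C$ points $r\Delta$. The two failure probabilities therefore sum to at least $1/2$. ∎

## Appendix E. Proofs of Proposition 6 and Theorem 7

**Proof of Proposition 6.** We first show that every random vector $\zeta$ with a density satisfies
$$\lim_{\theta\to0}\ \sup_{a\ne0,\ c}\ \mathbb P\big\{|a^T\zeta-c|_h<\theta\min(1,\|a\|)\big\}=0. \tag{E.1}$$
For $\theta<1$, the set in question is a union of parallel slabs. Their spacing is $2\pi/(h\|a\|)$, and their width is at most $\theta\min(1,\|a\|)$ times the spacing. Those meeting a ball of radius $r$ have total width at most $(2r+4\pi/h)\theta$. Their volume within the ball thus tends to zero uniformly in $a$ and $c$. Absolute continuity, followed by $r\to\infty$, gives (E.1).

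Case (b) follows from (E.1) with a scalar standard Gaussian $\zeta$.

In case (a), let $\zeta$ collect the pairs $(u_\tau,\eta_\tau)$ for $t-L<\tau<t$. It has a fixed density and is independent of $\mathcal G_{t-L}$. For a deterministic mode sequence $\mathbf s$ on these times, running the recursion expresses the pairs $(u_\tau,y_\tau)$ as $N_{\mathbf s}\zeta+z_{\mathbf s}$. The matrix $N_{\mathbf s}$ is deterministic and triangular with unit diagonal, and $z_{\mathbf s}$ is $\mathcal G_{t-L}$-measurable. Let $\sigma_0\in(0,1]$ be a lower bound on the singular values of these finitely many matrices.

Whatever the switching rule, $v^Tx_t$ is one of at most $C^{L-1}$ variables $a_{\mathbf s}^T\zeta+c_{\mathbf s}$. Here $a_{\mathbf s}$ is deterministic, $\|a_{\mathbf s}\|\ge\sigma_0\|v\|$, and $c_{\mathbf s}$ is $\mathcal G_{t-L}$-measurable. A union bound over $\mathbf s$ and (E.1) with $\theta=2\gamma/\sigma_0$ give Hypothesis 3 for small $\gamma$. ∎

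**Proof of Theorem 7.** Constants $A$ depend only on $(C,h,\alpha,\Delta,\gamma)$. Apply Theorem 1 to every $\mathcal F_b$, $b\ge1$, with confidence parameter $2^{-b-1}\delta$. All these events hold together with probability at least $1-\delta/2$.

To establish excitation, fix $b$ with $2^b\ge n\ge AL(db+\ln(1/\delta))$. A nonzero difference $v$ of elements of $\mathcal F_b$ has norm at least $2^{-b}$. Take a grid of at most $\pi2^b/\gamma+1$ values of $c$, such that rounding $c$ to the grid modulo $2\pi/h$ changes $|z-c|_h$ by at most $\gamma2^{-b}$.

Apply Lemma 10 to the events of Hypothesis 3, for every such $v$ and every grid point. Then (1) holds for $\mathcal F_b$, except with probability
$$2^{2d(2b+1)}\,(\pi2^b/\gamma+1)\,L\exp\big(-\beta^2n/(16L)\big).$$
Since $L\le2^b$, this is at most $2^{-b-1}\delta$ for large $A$. Summing over $b$, both (3) and (1) hold for $\mathcal F_{b_n}$ under the sample size condition of the theorem, outside an event of probability $\delta$.

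Let $f$ be obtained by rounding the $w_j$ to $\mathcal F_{b_n}$, which is possible because $2^{b_n}\ge n\ge\Lambda+1$. The rounding errors have norm at most $1/(nR_n)$. Hence $f$ is $\Delta/2$-separated and $\rho_n(f)\le Kh/n$.

By (3), $f$ satisfies (4), so $\hat w$ has at most $C^\star$ submodels. Moreover,
$$\mathcal E(f,\hat w)\le2\epsilon_n+2Kh/n\le A\sqrt{\ell_n/n}.$$
For a large enough constant in the sample size condition, Corollary 4 applies with $\Delta/2$ and its bound is below one. Adding the rounding error concludes. ∎

## Appendix F. Proof of Theorem 8

We write $U\lesssim V$ for $U\le A\Gamma^aV$, with constants of the kind allowed in the theorem. We take $n$ larger than every quantity of the form $A\Gamma^a$ that arises. We work on the event of Appendix E with $\delta/4$ in place of $\delta$, and assume that all modes are $\alpha$-active and that (5) holds. Let $m_t=w_{s_t}^Tx_t$.

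**Step 1: guessing the noise.** Set $h_0=hn^{-1/(8C)}$. A *guess* assigns to each frequency $\omega\in\{kh,kh_0:1\le k\le2C\}$ a point $\theta(\omega)$ of $n^{-1}(\mathbb Z+\mathrm i\mathbb Z)$ with modulus in $[1/4,2]$. Put $\theta(0)=1$ and $\theta(-\omega)=\overline{\theta(\omega)}$. There are $n^{O(C)}$ guesses.

For a scalar, vector or matrix function $F(x,m)=\sum_\omega a_\omega(x)e^{\mathrm i\omega m}$ with these frequencies, define
$$\hat F=\frac1n\sum_t\sum_\omega a_\omega(x_t)\frac{e^{\mathrm i\omega y_t}}{\theta(\omega)},\qquad\bar F=\frac1n\sum_tF(x_t,m_t),\qquad N_F(x)=\sum_\omega\|a_\omega(x)\|.$$
The algorithm runs Steps 2 and 3 for every guess, discarding a guess if an operation is undefined. We analyze one guess that is within $1/n$ of $\phi$ at every frequency.

If $\theta=\phi$, then $\hat F-\bar F$ is an average of martingale differences with conditional second moments at most $4N_F(x_t)^2$. Drop all terms from the first $t$ at which $\|x_t\|>\Gamma$ or $\sum_{\tau\le t}\|x_\tau\|^2>\varsigma dn$. This rule is predictable and has no effect under (5). Replacing $\phi$ by the guess adds an error $O(n^{-1}\sup_{\|x\|\le\Gamma}N_F(x))$.

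Chebyshev's inequality and a union bound now give, with total failure probability $\delta/4$,
$$\|\hat F-\bar F\|\lesssim n^{-1/2}\sup_{\|x\|\le\Gamma}N_F(x) \tag{F.1}$$
for the $O(C^2)$ deterministic functions used below. For those with $N_F(x)\le\|x\|$, they give
$$\|\hat F-\bar F\|\le A\sqrt{d/n}. \tag{F.2}$$

**Step 2: an initial estimate.** This is a noise-corrected version of the algebraic method (Vidal et al., 2003; Hojjatinia et al., 2020). Let $V(x,m)$ list the monomials of degree $C$ in $(x,m)$, and let
$$H=\frac1n\sum_tV(x_t,m_t)V(x_t,m_t)^T.$$
The coefficient vector $c^\star$ of $P^\star(x,m)=\prod_j(m-w_j^Tx)$ satisfies $Hc^\star=0$ and $\|c^\star\|\lesssim1$.

Let $\hat H=\hat F$ for $F(x,m)=(VV^T)(x,\sin(h_0m)/h_0)$. We have $|\sin(h_0m)/h_0-m|\le h_0^2|m|^3/6$, and $N_F\lesssim n^{1/4}$ for $\|x\|\le\Gamma$. So (F.1) gives
$$\|\hat H-H\|\lesssim\iota:=n^{-1/(4C)}.$$

Compute $\hat c$ by minimizing $\|\hat Hc\|^2+\iota^2\|c\|^2$, with the coefficient of $m^C$ fixed to one. Comparison with $c^\star$ gives $\|\hat c\|\lesssim1$ and $\|\hat H\hat c\|\lesssim\iota$, hence $\hat c^TH\hat c\lesssim\iota$. Let $\hat P=\hat c^TV$ and $P_j(x)=\hat P(x,w_j^Tx)$. Since
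$$\hat c^TH\hat c=\sum_j\frac1n\sum_{t:\,s_t=j}P_j(x_t)^2,$$
the last condition in (5) yields $\|P_j\|\lesssim\sqrt\iota$.

Draw an independent standard Gaussian vector $\xi$. With probability at least $1-\delta/4$, we have $\|\xi\|\lesssim1$ and the numbers $w_j^T\xi$ are at pairwise distance at least $1/A$. The polynomial $\hat P(\xi,\cdot)-P^\star(\xi,\cdot)$ has degree below $C$, and its absolute value at these $C$ points is $\lesssim\sqrt\iota$. By Lagrange interpolation, its coefficients obey the same bound.

By sign changes, $\hat P(\xi,\cdot)$ then has $C$ real roots $z_j$ with $|z_j-w_j^T\xi|\lesssim\sqrt\iota$, and $|\partial_m\hat P(\xi,z_j)|\ge1/A$. Set
$$v_j=-\nabla_x\hat P(\xi,z_j)\big/\partial_m\hat P(\xi,z_j).$$
Because $\nabla P_j(\xi)=(\nabla_x\hat P+w_j\,\partial_m\hat P)(\xi,w_j^T\xi)$, we obtain $\|v_j-w_j\|\lesssim\sqrt\iota$.

**Step 3: Newton iterations.** For $v=(v_1,\dots,v_C)$, define
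$$\chi_i^v=\prod_{l\ne i}|m-v_l^Tx|_h^2,\qquad F_i^v=x\,\chi_i^v\sin\big(h(m-v_i^Tx)\big),\qquad J_i^v=h\,xx^T\chi_i^v.$$
Repeat $\lceil\log_2n\rceil$ times the simultaneous update
$$v_i\leftarrow v_i+(\hat J_i^v)^{-1}\hat F_i^v.$$

Consider the true parameters $v=w$. At times with $s_t\ne i$, the function $\chi_i^v$ and its first derivatives in $v$ vanish. At times with $s_t=i$, the sine vanishes. Hence $\bar F_i^w=0$, the derivative of $\bar F_i^v$ with respect to $v_i$ is $-\bar J_i^w$, and its derivatives with respect to the other $v_l$ are zero.

Next we bound $\bar J_i^w$ from below. Let $u$ be a unit vector. Apply (1) to the roundings of $(u,0)$ and of the pairs $(w_i,w_l)$, $l\ne i$. Rounding changes each prediction by at most $1/n$. Thus at least $\alpha n-C\beta n\ge\alpha n/2$ times in mode $i$ satisfy
$$|u^Tx_t|\ge\gamma\Delta/h,\qquad\chi_i^w(x_t,m_t)\ge(\gamma\Delta/2)^{2C-2}.$$
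It follows that $\bar J_i^w\succeq I/A$.

Apply (F.1) to $J_i^w$ and to the first derivatives of $F_i^v$ at $w$. The second derivatives of $\hat F_i^v$ and the first derivatives of $\hat J_i^v$ are $\lesssim1$ everywhere. With $r=\max_j\|v_j-w_j\|$, Taylor's formula gives, for all $v$,
$$\|\hat F_i^v-\hat F_i^w+\bar J_i^w(v_i-w_i)\|\lesssim r(r+n^{-1/2}),\qquad\|\hat J_i^v-\bar J_i^w\|\lesssim r+n^{-1/2}.$$
Also, $\|\hat F_i^w\|\le A\sqrt{d/n}$ by (F.2).

Whenever $r$ is below a threshold of the form $1/(A\Gamma^a)$, the error after one update is therefore at most $r/2+A\sqrt{d/n}$. For $n$ as large as assumed, the initial estimate is below this threshold, and so are all the iterates. The final error is at most $A\sqrt{d/n}$.

**Step 4: selection.** Round the output of each guess to $\mathcal F_{b_n}$, discarding those out of range. This gives a list of $n^{O(C)}$ models. Let $\hat D_n'$ be the criterion with $\mathcal Q$ built only from submodels in the list, so that $|\mathcal Q|=n^{O(C^2)}$.

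For each listed model and each $\psi$ on a grid of step $1/n$, minimize over $\mu$ the largest absolute real or imaginary part of the averages in (2). This is a linear program, whose coefficients may be rounded at a cost $O(1/n)$ in the objective. Return the model $\hat w$ with the smallest value. The total time is $(nd)^{O(C^2)}$.

Let $f$ be the listed model produced by the analyzed guess. It is $\Delta/2$-separated and, by (5),
$$\rho_n(f)\le Kh\sqrt{C\varsigma}\,\max_j\|f_j-w_j\|\le A\sqrt{d/n}.$$
By (3),
$$\hat D_n'(\hat w)\le\sqrt2\,\hat D_n'(f)+O(1/n)\le A\sqrt{d\ln n/n}.$$
Corollary 4 and Remark 2 give the stated error bound.

**Gaussian regressors.** It remains to remove the last condition in (5) in case (b). We use the inequality of Carbery and Wright (2001): if $X$ is Gaussian, $P$ has degree at most $C$ and $\mathbb EP(X)^2\ge1$, then $\mathbb P\{|P(X)|\le\tau\}\le c\,C\tau^{1/C}$ for an absolute constant $c$.

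Let $P$ be homogeneous of degree $C$, with $\|P\|=1$. Its Hermite component of degree $C$ does not depend on the mean of $x_t$, and gives $\mathbb E[P(x_t)^2\mid\mathcal G_{t-L}]\ge1$. Hence there is $\tau=\tau(C,\alpha)>0$ such that $|P(x_t)|\le2\tau$ has conditional probability at most $\alpha/8$. We may assume $\Gamma\ge2/(\alpha\tau^2)$, at the cost of increasing $A$.

Apply Lemma 10, with $\alpha/2$ in place of $\beta$, to a $\tau\Gamma^{-C}$-net of these polynomials. The logarithm of its cardinality is $\lesssim1$, so the total failure probability is at most $\delta/4$.

Every homogeneous $P$ of degree $C$ satisfies $|P(x)|\le\|P\|\|x\|^C$. So when $R_n\le\Gamma$, every such $P$ of unit norm has $|P(x_t)|\ge\tau$ at all but $\alpha n/2$ times. Each $\alpha$-active mode then satisfies the last condition in (5). ∎
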